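# Identifiability of Products of Experts via Tangency and Positivity

Claude

*Autonomous unpublished manuscript*

## Abstract

A product of $\ell$ binary experts with conditionally i.i.d. binary observables has $2\ell+1$ parameters, although it is a mixture of $2^\ell$ distributions. Mixture arguments therefore need exponentially many observables to identify it. Gordon, Kant, Ma, Schulman and Staicu proved local identifiability from about twice the number of parameters. We determine the exact generic thresholds. Local identifiability begins at $2\ell+1$ observables, and for $\ell\ge3$ global identifiability begins at $2\ell+2$. The same two thresholds, the parameter count and one more, hold for $k$-state experts whenever $\ell>k$. We also give a deterministic guarantee. If the likelihood ratio of each binary expert lies in $[\zeta,1-\zeta]$, then $O(\ell^4\zeta^{-2}\log^2(1/\zeta))$ observables distinguish the model from every other product of at most $\ell$ binary experts. The priors are arbitrary, and different experts may coincide.

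## 1. Introduction

The parameters of a latent-variable model can be interpreted only if the observed distribution determines them. When observables are repeated measurements of one hidden state, the main quantitative question is how many measurements this takes. Below that number, no amount of data recovers the model.

Products of experts combine independent latent causes multiplicatively (Hinton, 2002). The version studied here is, after complementing the observables, a noisy-OR network with exchangeable children; see Halpern and Sontag (2013) for the learning of such networks. With $\ell$ binary causes, it describes $2^\ell$ hidden states using only $2\ell+1$ parameters.

General identifiability theorems do not exploit this economy. A mixture of $q$ coins is determined by $2q-1$ tosses (Teicher, 1963), which gives $2^{\ell+1}-1$ here. Tensor arguments (Kruskal, 1977; Allman et al., 2009) do no better. Gordon et al. (2024) obtained the first linear bounds for binary experts. They match the parameter count when the priors are uniform, and come within a factor of two when the priors are unknown. These guarantees are local: almost every model has finitely many alternatives. This leaves open whether the factor of two is necessary, and whether a subexponential number of observables gives uniqueness.

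We answer both questions for generic models, and the second also for every model with likelihood ratios bounded away from $0$ and $1$. For $\ell\ge3$ binary experts, almost every model is unique precisely when the number of observables is at least $2\ell+2$. Without genericity, polynomially many observables suffice.

The generic result starts from the observation that two competing factorizations share a tangent space. This is the method of Chiantini and Ciliberto (2002), used here in logarithmic coordinates. All competing experts become critical points of one likelihood-type function, in the sense of Huh and Sturmfels (2014). We then combine two classical principles: irreducible incidence varieties give transitive Galois actions (Harris, 1979), and Galois symmetry restricts multiplicative relations among conjugates (Smyth, 1986). Our rank computation compares a product with a mixture, as Montúfar and Morton (2017) do for restricted Boltzmann machines.

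The deterministic result expands the logarithm of the moment sequence into exponentials. Kedlaya (2006) used such an expansion to recover Weil polynomials from cyclic resultants; see also Hillar and Levine (2007). In our setting the leading terms can cancel to arbitrarily high precision. We use positivity to show that the truncation error is small relative to whatever survives the cancellation.

Section 2 states the results. Sections 3 and 4 develop the tangency argument, and Section 5 introduces the norms for the deterministic argument. Section 6 proves the main results. Section 7 shows sharpness, and Section 8 treats uniform priors.

## 2. Problem Setup and Main Results

Fix $\ell\ge2$. Let $U_1,\dots,U_\ell$ be independent, where $U_j$ takes the value $u\in\{0,\dots,k_j-1\}$ with probability $\pi_{ju}>0$, and $k_j\ge2$. Given $U$, the binary observables $X_1,\dots,X_n$ are independent, with
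$$
\Pr(X_i=1\mid U)=\prod_{j=1}^{\ell}\alpha_{j,U_j},\qquad 1\ge\alpha_{j0}>\dots>\alpha_{j,k_j-1}>0 .
$$
A common scale can be moved between experts. To remove this freedom, put
$$
\gamma=\prod_j\alpha_{j0},\qquad r_{ju}=\frac{\alpha_{ju}}{\alpha_{j0}},\qquad c_{ju}=\frac{\pi_{ju}}{\pi_{j0}},\qquad g_j(m)=1+\sum_{u=1}^{k_j-1}c_{ju}r_{ju}^m .
$$
We call $g_j$ an *expert*, the $r_{ju}$ its *ratios*, and the $c_{ju}$ its *odds*. By exchangeability, knowing the law of the observables is the same as knowing the moments
$$
\mu_m=\Pr(X_1=\dots=X_m=1)=\gamma^m\prod_{j=1}^\ell\frac{g_j(m)}{g_j(0)},\qquad 0\le m\le n. \tag{1}
$$

Two models are *equivalent* if they have the same $\gamma$ and the same multiset of experts. Write
$$
K=\sum_j(k_j-1),\qquad k=\max_jk_j .
$$
There are $2K+1$ parameters. A model is *generic* if its $2K$ odds and ratios are algebraically independent over $\mathbb Q$. Lebesgue-almost every model is generic.

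**Theorem 1 (Exact thresholds).** *Consider models with fixed $k_1,\dots,k_\ell$.*

1. *If $n\ge2K+1$, a generic model shares its moments with only finitely many models. If $n\le2K$, almost every model shares them with infinitely many.*
2. *If $n\ge\max\{2K+2,\,2k^2-1\}$, every model with the moments of a generic model is equivalent to it.*
3. *If $n=2K+1$, there is a nonempty open set of models each of which shares its moments with an inequivalent model.*

When all $k_j=k$ and $\ell>k$, the maximum in part 2 equals $2K+2$. The global threshold is then exactly $2K+2$.

**Theorem 2 (Deterministic identifiability).** *There is an absolute constant $C$ with the following property. Let $0<\zeta\le1/3$, and consider a model with $\ell$ binary experts whose ratios lie in $[\zeta,1-\zeta]$. If*
$$
n\ge C\,\ell^4\zeta^{-2}\log^2(1/\zeta),
$$
*then every model with at most $\ell$ binary experts and the same moments is equivalent to it.*

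The competing model in Theorem 2 may have any ratios in $(0,1)$. For binary experts with unknown priors, the guarantees compare as follows.

| Result | Observables | Guarantee |
|---|---|---|
| Mixtures of coins | $2^{\ell+1}-1$ | global |
| Gordon et al. (2024) | about $4\ell$ | local, generic |
| Theorem 1, part 1 | $2\ell+1$, sharp | local, generic |
| Theorem 1, parts 2 and 3 ($\ell\ge3$) | $2\ell+2$, sharp | global, generic |
| Theorem 2 | $\mathrm{poly}(\ell/\zeta)$ | global, all models with ratios in $[\zeta,1-\zeta]$ |

## 3. Tangent Spaces and the Conjugacy Mechanism

This section gives a uniqueness criterion for coordinatewise products. We state it abstractly because it will be applied twice.

### 3.1 Factors and Tangency

Fix $N$. A *type* is a rational map $x$ from $\mathbb C^d$ to $(\mathbb C^\times)^N$ with rational coefficients, where $d\ge1$. A *factor* is a type together with a point $p$ at which all coordinates of $x$ are defined and nonzero. Its *tangent vectors* are the $d$ logarithmic derivatives $\partial_i\log x(p)\in\mathbb C^N$.

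For a list of factors $\mathbf p=(p_1,\dots,p_\ell)$, let $x(\mathbf p)$ be the coordinatewise product of the $x(p_j)$. Let $T(\mathbf p)$ be the span of all their tangent vectors. The list is *transversal* if these vectors are linearly independent, and *generic* if all its coordinates are algebraically independent over $\mathbb Q$.

A linear functional $\lambda\in\mathbb C^N$ is *tangent* to $\mathbf p$ if it annihilates $T(\mathbf p)$. Equivalently, each $p_j$ is a critical point of $\sum_m\lambda_m\log x_m$. We write $H_\lambda(p_j)$ for the Hessian of that function.

**Lemma 1 (Common tangent space).** *Fix a list of types for which a transversal list exists. Let $\mathbf p,\mathbf q$ have these types, with $\mathbf p$ generic and $x(\mathbf p)=x(\mathbf q)$. Then $\mathbf q$ is generic, both lists are transversal, and $T(\mathbf p)=T(\mathbf q)$.*

*Proof.* Let $d$ be the total number of coordinates. Transversality is a nonempty Zariski-open condition defined over $\mathbb Q$, so every generic list satisfies it. By the Jacobian criterion, $\mathbb Q(x(\mathbf p))$ has transcendence degree $d$. This field lies in $\mathbb Q(\mathbf q)$. Hence $\mathbf q$ is generic and algebraic over $\mathbb Q(\mathbf p)$.

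Each partial derivative on $\mathbb Q(\mathbf p)$ therefore extends to a derivation of $\mathbb Q(\mathbf p,\mathbf q)$. Taking logarithmic derivatives of $x(\mathbf p)=x(\mathbf q)$ gives $T(\mathbf p)\subseteq T(\mathbf q)$. Both spaces have dimension $d$. ∎

### 3.2 Conjugate Critical Points

For a list of types, let $Z$ be the set of pairs $(\mathbf p,\lambda)$ with $\mathbf p$ transversal and $\lambda$ tangent to $\mathbf p$. If nonempty, $Z$ is a vector bundle of rank $N-d$ over a Zariski-open subset of $\mathbb C^d$. It is thus a smooth irreducible variety of dimension $N$, defined over $\mathbb Q$.

**Lemma 2 (Conjugacy).** *Let $\lambda$ have algebraically independent coordinates. Suppose it is tangent to two transversal lists $\mathbf p,\mathbf p'$ of the same types. Then $\mathbf p$ is generic and algebraic over $\mathbb Q(\lambda)$. Moreover, some field isomorphism fixing $\mathbb Q(\lambda)$ sends $\mathbf p$ to $\mathbf p'$.*

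*Proof.* The points $(\mathbf p,\lambda)$ and $(\mathbf p',\lambda)$ of $Z$ have transcendence degree at least $N=\dim Z$. Both are therefore generic points of $Z$ over $\mathbb Q$, and they satisfy the same rational polynomial equations. This gives the isomorphism and the algebraicity. Finally, a generic point of $Z$ projects to a generic point of the base. ∎

We use one further condition on a list of types.

> **(C)** Some transversal list $\mathbf p$ has a tangent functional $\lambda$ for which every $H_\lambda(p_j)$ is nonsingular.

**Proposition 1 (Pairwise criterion).** *Assume (C), and let $\mathbf p,\mathbf q$ be as in Lemma 1. Suppose that any two distinct factors taken from the union of the two lists form a transversal pair. Then $\mathbf p$ and $\mathbf q$ agree as multisets.*

*Proof.* *Step 1: A common functional.* Consider the projection $Z\to\mathbb C^N$ at the point supplied by (C). A tangent vector with $\delta\lambda=0$ satisfies $H_\lambda(p_j)\,\delta p_j=0$ for all $j$, so it vanishes. The projection is therefore dominant.

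Return to the given generic $\mathbf p$. Choose a basis of the annihilator of $T(\mathbf p)$ defined over $\mathbb Q(\mathbf p)$. Let $\lambda$ be a combination of this basis with coefficients algebraically independent over $\mathbb Q(\mathbf p)$. Then $(\mathbf p,\lambda)$ is a generic point of $Z$, and dominance makes the coordinates of $\lambda$ algebraically independent. By Lemma 1, $\lambda$ is also tangent to $\mathbf q$.

*Step 2: An invariant inner product.* Let $\mathcal P$ be the set of factors occurring in either list. By Lemma 2, their coordinates lie in a finite Galois extension $F$ of $\mathbb Q(\lambda)$, with group $\Gamma$. Let $[p]$ be the class of $x(p)$ in the rational vector space $(F^\times)^N\otimes_{\mathbb Z}\mathbb Q$, written additively.

The $\Gamma$-orbits of these classes span a finite-dimensional space. Averaging gives a $\Gamma$-invariant positive definite inner product on it. Apply Lemma 2 to ordered pairs of distinct elements of $\mathcal P$. It shows that
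$$
\langle[p],[p]\rangle=s_\tau,\qquad \langle[p],[q]\rangle=t_{\tau\tau'}\quad(p\ne q)
$$
depend only on the types $\tau,\tau'$ of $p,q$.

If $p\ne q$ have the same type, the pair $(p,q)$ is generic by Lemma 2. Since $x$ is nonconstant, some coordinate of $x(p)/x(q)$ is transcendental. Hence $[p]\ne[q]$, and
$$
s_\tau-t_{\tau\tau}=\tfrac12\|[p]-[q]\|^2>0 .
$$

*Step 3: The relation is trivial.* Let $v_p$ be the multiplicity of $p$ in $\mathbf p$ minus its multiplicity in $\mathbf q$. These integers sum to zero within each type. In particular, types with a single element in $\mathcal P$ may be discarded. The equality $x(\mathbf p)=x(\mathbf q)$ gives
$$
0=\Bigl\|\sum_{p}v_p[p]\Bigr\|^2=\sum_\tau(s_\tau-t_{\tau\tau})\sum_{p\text{ of type }\tau}v_p^2 .
$$
Thus every $v_p$ is zero. ∎

## 4. Tangent Geometry of Experts

An expert $g$ defines a factor with coordinates $(c_u,r_u)_u$, with one type for each number of states. Take $N=n-1$ and
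$$
x_m(g)=\frac{g(m)\,g(m+2)}{g(m+1)^2},\qquad 0\le m\le n-2 .
$$
By (1), the product of the $x_m(g_j)$ equals the observable quantity $\mu_m\mu_{m+2}/\mu_{m+1}^2$.

Up to nonzero scalars, the tangent vectors of $g$ are the second differences of the sequences
$$
\frac{r_u^m}{g(m)},\qquad \frac{m\,r_u^m}{g(m)},\qquad 0\le m\le n. \tag{2}
$$
We may therefore work with these sequences modulo $\operatorname{span}\{1,m\}$. A functional on this quotient is a polynomial $\lambda(z)=\sum_{m=0}^n\lambda_mz^m$ divisible by $(z-1)^2$.

We repeatedly use the confluent Vandermonde theorem: for $h$ distinct positive numbers $r$, the $2h$ sequences $r^m,mr^m$ are linearly independent on any $2h$ consecutive integers.

### 4.1 Rank and Curvature

**Lemma 3.** *A transversal list exists if $n\ge2K+1$. Condition (C) holds if $n\ge2K+2$.*

*Proof.* Choose multiplicatively independent $t_1,\dots,t_\ell\in(0,1)$, and set $r_{ju}=t_j^u$ and $c_{ju}=\varepsilon$. As $\varepsilon\to0$, the sequences (2) tend to $r_{ju}^m$ and $mr_{ju}^m$. Together with $1$ and $m$, these limits are independent when $n+1\ge2K+2$. The list is therefore transversal for small $\varepsilon>0$.

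Now let $n\ge2K+2$. The polynomial
$$
\lambda^0(z)=(z-1)^2\prod_{j,u}(z-r_{ju})^2
$$
annihilates all the limiting sequences. Since these are independent, there are tangent functionals $\lambda^\varepsilon\to\lambda^0$.

Fix one expert, drop the index $j$, and put $\phi=\sum_m\lambda^\varepsilon_m\log g(m)$. Direct differentiation gives
$$
\frac{\partial^2\phi}{\partial c_u\partial c_v}=-\lambda^0(r_ur_v)+o(1),\qquad
\frac{\partial^2\phi}{\partial c_u\partial r_v}=O(\varepsilon),\qquad
\frac{\partial^2\phi}{\partial r_u\partial r_v}=\varepsilon\bigl(\delta_{uv}(\lambda^0)''(r_u)+o(1)\bigr).
$$
In the middle formula, the term $\delta_{uv}\sum_m\lambda_m^\varepsilon mr_u^{m-1}/g(m)$ vanishes by tangency.

Scale the rows and columns indexed by ratios by $\varepsilon^{-1/2}$. The Hessian then converges to a block diagonal matrix. One block is diagonal with entries $(\lambda^0)''(r_u)\ne0$. The other has entries $-\lambda^0(t_j^{u+v})$ for $1\le u,v\le k_j-1$. These vanish for $u+v<k_j$ and are nonzero for $u+v=k_j$, so this block is also nonsingular. ∎

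### 4.2 Pairs of Experts

The next lemma assumes genericity of each expert separately. It allows arbitrary relations between the two.

**Lemma 4.** *Let $g\ne\tilde g$ be experts with at most $k$ states, each having multiplicatively independent ratios. If $n\ge2k^2-1$, they form a transversal pair.*

*Proof.* A linear dependence would give
$$
\frac{f_0(m)+mf_1(m)}{g(m)}-\frac{\tilde f_0(m)+m\tilde f_1(m)}{\tilde g(m)}=e_0+e_1m,\qquad 0\le m\le n.
$$
Here $f_i\in\operatorname{span}\{r_u^m\}_{u\ge1}$ and $\tilde f_i\in\operatorname{span}\{\tilde r_u^m\}_{u\ge1}$ are not all zero.

After clearing denominators, this relation involves at most $k^2$ exponentials, with affine coefficients. Since $n+1\ge2k^2$, it holds coefficientwise. Separating the powers of $m$ gives $f_i/g-\tilde f_i/\tilde g=e_i$, and letting $m\to\infty$ gives $e_i=0$. Thus, for some $i$,
$$
f_i\,\tilde g=\tilde f_i\,g,\qquad f_i,\tilde f_i\ne0 .
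$$

Read this identity in the complex group ring of the multiplicative group generated by the ratios of both experts. That group is free abelian of finite rank, so the ring is a Laurent polynomial ring and has unique factorization.

The ratios of $g$ are independent characters of the corresponding torus. They define a surjective homomorphism onto another torus, under which $f_i$ and $g$ are pullbacks of nonproportional affine functions. Their common zero set is therefore empty or has codimension two. Hence $f_i$ and $g$ are coprime, and $g$ divides $\tilde g$.

By symmetry, $\tilde g$ divides $g$, so they differ by a scalar times an exponential. In both experts the largest base is $1$ and has coefficient $1$. Thus $g=\tilde g$, a contradiction. ∎

## 5. Local Norms for Exponential Series

For Theorem 2 we need a norm that respects cancellation between nearby frequencies. Fix an integer $M\ge2$, and for $\chi\in C^M(\mathbb R)$ put
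$$
\|\chi\|=\sum_{i=0}^M\frac{\sup|\chi^{(i)}|}{i!}.
$$
By Leibniz's rule this norm is submultiplicative. When bounding a product, the suprema for all factors may be restricted to the support of any one of them. In particular,
$$
\|e^{u\xi}\chi(\xi)\|\le e^{|u|}\,\|\chi\|\sup_{\xi\in\operatorname{supp}\chi}e^{u\xi}. \tag{3}
$$

Every interval $I$ has a *cutoff*: a function $\chi$ with values in $[0,1]$ that equals $1$ on $I$, vanishes at distance at least $1$ from $I$, and satisfies $\|\chi\|\le e^{2M+2}$. To obtain one, convolve the indicator of the $\frac12$-neighborhood of $I$ with $M+1$ centered uniform densities of width $1/(M+1)$.

An *exponential series* on an open interval is a countable sum
$$
f(x)=\sum_{\xi\in\mathbb R}(b_\xi+b'_\xi x)e^{\xi x},\qquad \sum_\xi(|b_\xi|+|b'_\xi|)e^{\xi x}<\infty .
$$
It is *pure* if all $b'_\xi=0$, and we then write $|f|_x=\sum_\xi|b_\xi|e^{\xi x}$. Define
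$$
\chi(\partial)f(x)=\sum_\xi\bigl[(b_\xi+b'_\xi x)\chi(\xi)+b'_\xi\chi'(\xi)\bigr]e^{\xi x},\qquad
\|f\|_x=\sup_{\|\chi\|\le1}|\chi(\partial)f(x)| .
$$

**Lemma 5 (Basic properties).** *At points of the interval of convergence:*

1. *$|f(x)|\le\|f\|_x$, and $\|f\|_x\le|f|_x$ if $f$ is pure.*
2. *$\|fh\|_x\le|h|_x\|f\|_x$ if $h$ is pure.*
3. *$\|\chi(\partial)f\|_{x+u}\le\|e^{u\xi}\chi\|\,\|f\|_x$.*
4. *$\|f'\|_x\le c\,(\|f\|_{x-1}+\|f\|_{x+1})$ for an absolute constant $c$.*

*Proof.* Part 1 follows from the definitions. For part 2, use $\chi(\partial)(e^{\nu x}f)=e^{\nu x}\chi(\partial+\nu)f$ and sum over the terms of $h$. For part 3, note that multipliers compose by multiplication and that translation by $u$ is the multiplier $e^{u\xi}$.

For part 4, write $\xi=\omega(\xi)(e^\xi+e^{-\xi})$ with $\omega(\xi)=\xi/(2\cosh\xi)$. This function is bounded and holomorphic on $|\operatorname{Im}\xi|\le3/2$. Cauchy's estimates bound $\|\omega\|$ independently of $M$. ∎

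For short sums, finitely many values control the norm. This is a standard interpolation estimate in the style of Turán (1984).

**Lemma 6 (Sampling).** *Let $f$ be an affine function plus at most $M-2$ exponentials with frequencies in $[-\Omega,\Omega]$. Then*
$$
\|f\|_0\le M(2e^{\Omega})^{2M}\max_{i=0,\dots,M-1}|f(i)| .
$$

*Proof.* Let $\|\chi\|\le1$. Let $P$ be the Hermite interpolant of $z\mapsto\chi(\log z)$ at the nodes $e^\xi$ of $f$, with the node $1$ doubled. Then $\deg P<M$ and $\chi(\partial)f(0)=P(\mathsf E)f(0)$, where $\mathsf E$ is the unit shift.

For $j\le i$, the coefficient of $w^i$ in $\log^j(1+w)$ has absolute value at most $2^i$. Hence the $i$th Taylor coefficient of $\chi(\log z)$ at any $z\ge e^{-\Omega}$ is at most $(2e^\Omega)^i$ in absolute value. The same bound holds for its divided differences of order $i$.

The $i$th Newton basis polynomial has absolute coefficient sum at most $(2e^\Omega)^i$. Summing Newton's formula proves the claim. ∎

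## 6. Proof of the Main Results

### 6.1 Generic Uniqueness

*Proof of Theorem 1, parts 1 and 2.* Let $n\ge2K+1$. By Lemmas 1 and 3, every model with the moments of a generic model is itself generic, and its experts form a transversal list. Each such list is therefore isolated in its fiber of $x$. A discrete semialgebraic set is finite, and the experts together with $\mu_1$ determine $\gamma$.

If $n\le2K$, the moment map has constant rank less than $2K+1$ on an open set of full measure. Its fibers there have positive dimension. This proves part 1.

Under the hypothesis of part 2, Lemma 3 gives (C). Both models are generic, so Lemma 4 applies to any two distinct experts from either model. Proposition 1 identifies the multisets of experts, and $\mu_1$ identifies $\gamma$. ∎

Part 3 is proved in Section 7.

### 6.2 The Positive Growth Inequality

Suppose that two models as in Theorem 2 have the same moments. We call them the *true* and the *competing* model. Put
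$$
\beta=\log\frac1\zeta,\qquad \Lambda=\ell\beta,\qquad M=\Bigl\lceil\frac{4\ell(\Lambda+5)}\zeta\Bigr\rceil+2,\qquad R=\frac{\ell^3\beta^2}{\zeta},\qquad L=\Bigl\lceil\frac{c_0R}{\zeta}\Bigr\rceil,
$$
where $c_0$ is a large absolute constant. Write $X\lesssim Y$ if $X\le e^{cR}Y$ for an absolute constant $c$ independent of $c_0$. Since $M\Lambda=O(R)$, this notation absorbs all factors $e^{O(M\Lambda)}$. Choose $C$ so that $n\ge(2\ell+1)(6L+1)$.

Write each binary expert as $1+e^{-a(x-t)}$, with *speed* $a=\log(1/r)$ and *center* $t$. True speeds lie in $[\zeta,\beta]$. The second derivative of the logarithm of an expert is
$$
\varphi(x)=\frac{a^2}{4\cosh^2(a(x-t)/2)},
$$
and it satisfies
$$
0<\varphi(x)\le a^2e^{-a|x-t|},\qquad |(\log\varphi)'|\le a,\qquad (\log\varphi)''=-2\varphi. \tag{4}
$$

There are at most $2\ell$ centers. Hence some closed subinterval of $[0,n]$, with integer endpoints and length $6L$, contains none. Translate it to $[-3L,3L]$.

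Next put $\delta=\zeta/(2\ell+2)$. Among $\ell+1$ disjoint open intervals of length $\delta$ in $(\zeta/2,\zeta)$, one contains no competing speed. Write it as $(\vartheta-\delta,\vartheta)$. Call an expert *strong* if $a\ge\vartheta$, and *weak* if $a\le\vartheta-\delta$. Every true expert is strong.

On $[-3L,3L]$, a strong expert is a single exponential times $1+y(x)$, where $y(x)=e^{-a|x-t|}$ is itself a single exponential there. Let $S$ be the sum of the logarithms of the weak experts, minus its tangent line at $0$. Convexity gives $S\ge0$. Equality of moments now reads
$$
A(m)=e^{S(m)}B(m)\qquad\text{for integers }|m|\le3L, \tag{5}
$$
where, for suitable real $\kappa_0,\kappa$,
$$
A(x)=\prod_{\text{true}}(1+y(x)),\qquad B(x)=e^{\kappa_0+\kappa x}\prod_{\text{strong competing}}(1+y(x)).
$$

The frequencies of $A$ lie in $[-\Lambda,\Lambda]$. Those of $B$ can be arbitrarily large, but their coefficients are positive. This suffices to control the difference.

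**Proposition 2 (Positive growth inequality).** *Let $D=A-B$. For every integer $|m|\le3L$,*
$$
\|D\|_m\lesssim e^{(\Lambda+2)|m|}\,\|D\|_0 .
$$

*Proof.* Let $\chi$ be a cutoff for $[-\Lambda,\Lambda]$, and put $D_0=\chi(\partial)D$. Since $\chi(\partial)A=A$, the sum
$$
P=D_0-D=(1-\chi)(\partial)B
$$
has nonnegative coefficients. Also $D(m)\ge0$ by (5). Therefore
$$
\|P\|_m\le|P|_m=P(m)\le D_0(m)\le\|D_0\|_m .
$$
It follows that $\|D\|_m\le2\|D_0\|_m$. Lemma 5(3) and (3) complete the proof. ∎

### 6.3 Deterministic Uniqueness

*Proof of Theorem 2.* Put $G=\log A-\log B$, so that $G(m)=S(m)$ for integers $|m|\le3L$. Expanding each $\log(1+y)$ in powers of $y$ gives
$$
G(x)=-\kappa_0-\kappa x+H(x)
$$
on $(-3L,3L)$, with $H$ pure. Each strong expert contributes only the frequencies $a,2a,\dots$ or their negatives. Let $\sigma=S''(0)$. We will prove that $\sigma=0$ and $D=0$.

*Step 1: Preliminary bounds.* For $|x|\le2L$,
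$$
\sum_{\text{strong}}|\log(1+y)|_x\le4\ell e^{-\zeta L/2}\le1 .
$$
Hence $|H|_x\le1$ and $|A^{\pm1}|_x\le e$.

The two log-moment sequences have the same second difference at $0$. Thus $\int_{-1}^1(1-|u|)\sum\varphi(u)\,du$ is the same for the true and the competing experts. All summands are positive, so (4) gives
$$
\sigma\le e\ell\beta^2e^{-2\zeta L},\qquad 0\le S(x)\le\sigma x^2e^{\zeta|x|}. \tag{6}
$$
For large $c_0$, it follows that $|G(x)|\le1$ at $x\in\{0,\pm L\}$. At these three points, $|e^{sG}|_x\le e^3$ whenever $|s|\le1$.

*Step 2: High frequencies are relatively small.* Let $\Phi=D/A=1-e^{-G}$. Termwise differentiation in $s$ gives
$$
\chi(\partial)\Phi(0)=\int_0^1\chi(\partial)\bigl(Ge^{-sG}\bigr)(0)\,ds .
$$
By Lemma 5(2),
$$
\|D\|_0\le e\|\Phi\|_0\le e^4\|G\|_0 . \tag{7}
$$
On the other hand, $G'=e^G\Phi'$. Lemma 5(2) and (4), followed by Proposition 2 and (7), give
$$
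\|G'\|_{\pm L}\lesssim\|D\|_{\pm L-1}+\|D\|_{\pm L+1}\lesssim e^{(\Lambda+2)L}\|G\|_0 . \tag{8}
$$

Let $\chi_+$ be a cutoff for $[\Lambda+5,\infty)$, and let $\chi_-(\xi)=\chi_+(-\xi)$. Split $G$ as
$$
G_{\rm hi}=(\chi_++\chi_-)(\partial)G,\qquad G_{\rm lo}=G-G_{\rm hi}.
$$
We have $\chi_\pm(\partial)G=(\chi_\pm/\xi)(\partial)G'$. On the support of $\chi_\pm$, $|\xi|\ge\Lambda+4$. As in (3), for $u\ge0$,
$$
\|e^{\mp u\xi}\chi_\pm/\xi\|\lesssim e^{-(\Lambda+3)u}.
$$
Apply Lemma 5(3) from $\pm L$ to $i$, with $u=L\mp i$. Together with (8), this gives
$$
\|G_{\rm hi}\|_i\lesssim e^{-L}\|G\|_0,\qquad i=0,\dots,M. \tag{9}
$$

*Step 3: The weak experts control the whole difference.* There are at most $2\ell$ strong experts, each of speed at least $\zeta/2$. So $G_{\rm lo}$ is an affine function plus at most $M-2$ exponentials, with frequencies satisfying $\vartheta\le|\xi|\le\Lambda+5$.

Since $G_{\rm lo}(i)=S(i)-G_{\rm hi}(i)$, Lemma 6, (6) and (9) give
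$$
\|G\|_0\lesssim\sigma+e^{-L}\|G\|_0 .
$$
For large $c_0$ the last term can be absorbed, and
$$
\|G\|_0\lesssim\sigma. \tag{10}
$$

*Step 4: The weak experts cannot cancel.* Let $Q(z)=\prod(z-e^\xi)$, the product running over the nonzero frequencies of $G_{\rm lo}$. The operator $(\mathsf E-1)^2Q(\mathsf E)$ has order at most $M$ and annihilates $G_{\rm lo}$. Its absolute coefficient sum is $\lesssim1$. By (9) and (10),
$$
\bigl|(\mathsf E-1)^2Q(\mathsf E)S(0)\bigr|\lesssim e^{-L}\sigma. \tag{11}
$$

We now bound the same quantity from below. For a weak expert, put $\nu=(\log\varphi)'(0)$, so that $|\nu|\le\vartheta-\delta$. On $[0,M]$ we have $\varphi\le e^M\sigma$. The last identity in (4), together with (6), yields
$$
\varphi(u)=\varphi(0)e^{\nu u}(1+\eta(u)),\qquad |\eta(u)|\lesssim\sigma\qquad(0\le u\le M).
$$
The forward second difference of this expert's logarithm at $i$ is $\int_0^2(1-|u-1|)\varphi(i+u)\,du$. Its contribution to the expression inside the absolute value in (11) is therefore
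$$
\varphi(0)\bigl(w(\nu)Q(e^\nu)+\rho\bigr),\qquad w(\nu)=\int_0^2(1-|u-1|)e^{\nu u}du\ge e^{-2},\qquad |\rho|\lesssim\sigma .
$$

The polynomial $Q$ has no root in $(e^{-\vartheta},e^{\vartheta})$. Hence $Q(e^\nu)$ has the sign of $Q(1)$ for every weak expert, and
$$
|Q(e^\nu)|\ge(\delta/e)^M\ge e^{-O(R)} .
$$
By (6), $|\rho|$ is less than half the main term when $c_0$ is large. All contributions thus have the same sign. Summing them and using (11), we obtain $\sigma\lesssim e^{-L}\sigma$. For large $c_0$ this forces $\sigma=0$, so there are no weak experts. By (10) and (7), $\|D\|_0=0$. Since $D$ is a finite exponential sum, $D=0$.

*Step 5: Matching the experts.* The two expressions (1) now agree as entire functions of $m$. The zeros of an expert are $t+\mathrm i\pi(2h+1)/a$ for $h\in\mathbb Z$. Choose a zero of the common function with least positive imaginary part. In each model it must equal $t+\mathrm i\pi/a$ for some expert, so the models share that expert. Cancel it and repeat. The multisets of experts coincide, and $\mu_1$ determines $\gamma$. ∎

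## 7. Examples

We now prove Theorem 1, part 3. Let $n=2K+1$, so that $\log x$ maps the $2K$ odds and ratios to $\mathbb R^{2K}$.

It suffices to find lists $\mathbf p,\mathbf q$ of experts that differ as multisets, with $x(\mathbf p)=x(\mathbf q)$ and $\mathbf q$ transversal. By the inverse function theorem, every list near $\mathbf p$ then has a partner near $\mathbf q$ with the same value of $x$. Their moment sequences differ by a geometric factor. When $\gamma$ is small, this factor can be absorbed into the partner's $\gamma$ while keeping it at most $1$.

Throughout, sequences are taken modulo $\operatorname{span}\{1,m\}$.

**Example 1 (Regrouping ratios).** Suppose some $k_j\ge3$. Choose $K$ distinct ratios, and give them odds $\varepsilon w_{ju}$. The sequence $\varepsilon^{-1}\sum_j\log g_j(m)$ extends analytically to $\varepsilon=0$, with value
$$
\sum_{j,u}w_{ju}r_{ju}^m .
$$
This limit has nonsingular Jacobian in $(w,r)$ and does not depend on how the ratios are grouped into experts.

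Let $\mathbf p$ have all $w_{ju}=1$. Exchange a ratio of an expert having at least three states with a ratio of another expert. This changes the unordered grouping. For small $\varepsilon>0$, the implicit function theorem gives a transversal list $\mathbf q$ near the new grouping with $x(\mathbf q)=x(\mathbf p)$.

**Example 2 (Binary experts).** Choose $r,r^2,s_3,\dots,s_\ell$ distinct in $(0,1)$. Write each expert as (odds, ratio), and consider
$$
\mathbf p=\bigl((\varepsilon,r),(\varepsilon,r),(\varepsilon^2,s_3),\dots,(\varepsilon^2,s_\ell)\bigr),
$$
$$
\mathbf q=\bigl((2\varepsilon+\varepsilon^2u,\ r+\varepsilon v),(\varepsilon^2w_2,z_2),\dots,(\varepsilon^2w_\ell,z_\ell)\bigr).
$$
For each list, subtract $\log(1+2\varepsilon r^m)$ from $\sum_j\log g_j(m)$ and divide by $\varepsilon^2$. Both results extend analytically to $\varepsilon=0$, with respective values
$$
r^{2m}+\sum_{i\ge3}s_i^m\qquad\text{and}\qquad ur^m+2vmr^{m-1}+\sum_{i\ge2}w_iz_i^m .
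$$
They agree at $u=v=0$, $w_i=1$, $z_2=r^2$ and $z_i=s_i$ for $i\ge3$. There the Jacobian of the second expression is nonsingular, by the confluent Vandermonde theorem.

For small $\varepsilon>0$, the implicit function theorem gives a transversal $\mathbf q$ with $x(\mathbf q)=x(\mathbf p)$. Only $\mathbf q$ has a ratio near $r^2$, so the lists differ. This completes the proof of Theorem 1. ∎

## 8. Uniform-Prior Specialization

Suppose that all experts are binary and their priors are known to be uniform. There are then $\ell+1$ parameters, and Gordon et al. (2024) obtain local identifiability from $\ell+1$ observables. One more observable gives uniqueness.

**Theorem 3.** *Let $n\ge\ell+2$. A uniform-prior model with algebraically independent ratios is equivalent to every uniform-prior model with $\ell$ binary experts and the same moments.*

*Proof.* Put $h_m(r)=(1+r^m)/2$, and use the single type $x_m(r)=h_m(r)/h_1(r)^m$ for $2\le m\le n$. The product over the experts is $\mu_m/\mu_1^m$. With $s_m(r)=r^m/(1+r^m)$, the tangent vector is
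$$
v(r)=\Bigl(\frac mr\bigl(s_m(r)-s_1(r)\bigr)\Bigr)_{m=2}^n .
$$
The functions $s_m$ vanish to distinct orders at $0$. Hence the curve $v$ lies in no proper linear subspace of $\mathbb C^{n-1}$. In particular, $v(r)$ and $v'(r)$ are independent for some $r$.

Since $n-1\ge\ell+1$, further points of the curve can be added one at a time. Thus, for each $j$, the vectors $v(r_1),\dots,v(r_\ell),v'(r_j)$ are independent on a nonempty Zariski-open set. At a point common to these sets, choose $\lambda$ annihilating every $v(r_j)$ and no $v'(r_j)$. This proves (C).

For distinct $r,\tilde r\in(0,1)$, a dependence between $v(r)$ and $v(\tilde r)$ gives
$$
b\,s_m(r)-\tilde b\,s_m(\tilde r)=b_0,\qquad 1\le m\le n .
$$
Clearing denominators leaves at most four exponentials. Since $n\ge4$, the relation holds for all $m$. Letting $m\to\infty$ gives $b_0=0$, and comparing decay rates gives $b=\tilde b=0$. All pairs of distinct factors are therefore transversal. Proposition 1 identifies the ratios, and $\mu_1$ identifies $\gamma$. ∎

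## 9. Conclusion

For generic products of experts, local identifiability begins at the parameter count. Once there are more experts than states per expert, global identifiability begins exactly one observable later. For binary experts with ratios in $[\zeta,1-\zeta]$, polynomially many observables identify every model, including those with repeated experts or extreme priors.

Several questions are not settled here. Theorem 2 depends on $\zeta$, and we do not know whether a polynomial in $\ell$ alone suffices for every model. The condition $n\ge2k^2-1$ leaves a gap for few experts; for two binary experts, the global threshold is six or seven. With uniform priors it is $\ell+1$ or $\ell+2$. Finally, our results concern exact moments and do not supply an efficient recovery algorithm.

## References

- E. S. Allman, C. Matias and J. A. Rhodes (2009). Identifiability of parameters in latent structure models with many observed variables. *Annals of Statistics* 37.
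- L. Chiantini and C. Ciliberto (2002). Weakly defective varieties. *Transactions of the AMS* 354.
- S. L. Gordon, M. Kant, E. Ma, L. J. Schulman and A. Staicu (2024). Identifiability of product of experts models. *AISTATS*. arXiv:2310.09397.
- Y. Halpern and D. Sontag (2013). Unsupervised learning of noisy-or Bayesian networks. *UAI*.
- J. Harris (1979). Galois groups of enumerative problems. *Duke Mathematical Journal* 46.
- C. J. Hillar and L. Levine (2007). Polynomial recurrences and cyclic resultants. *Proceedings of the AMS* 135.
- G. E. Hinton (2002). Training products of experts by minimizing contrastive divergence. *Neural Computation* 14.
- J. Huh and B. Sturmfels (2014). Likelihood geometry. In *Combinatorial Algebraic Geometry*, Springer.
- K. S. Kedlaya (2006). Quantum computation of zeta functions of curves. *Computational Complexity* 15.
- J. B. Kruskal (1977). Three-way arrays: rank and uniqueness of trilinear decompositions, with application to arithmetic complexity and statistics. *Linear Algebra and its Applications* 18.
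- G. Montúfar and J. Morton (2017). Dimension of marginals of Kronecker product models. *SIAM Journal on Applied Algebra and Geometry* 1.
- C. J. Smyth (1986). Additive and multiplicative relations connecting conjugate algebraic numbers. *Journal of Number Theory* 23.
- H. Teicher (1963). Identifiability of finite mixtures. *Annals of Mathematical Statistics* 34.
- P. Turán (1984). *On a New Method of Analysis and Its Applications*. Wiley.
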